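# The exact detection boundary for testing the rank of the spot covariance matrix under an adapted drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax detection boundary, constant included, for testing whether the spot covariance matrix of a $d$-dimensional Itô semi-martingale has rank at most $r$, where $1\le r<d$, from $n$ equidistant observations. The covariance is deterministic. Under the null hypothesis it is Hölder with exponent $\beta\le1$ and radius $L$; under the alternative it is only continuous. The drift is adapted and Hölder in fourth mean, with exponent $\beta_b\le1$ and radius $L_b$. For a spectral gap $\underline\lambda_r\gg n^{-\beta}$ the boundary is $cL^2n^{-2\beta}/\underline\lambda_r$. Here $c$ is the value of an extremal problem, equal to $\min(r,d-r)/12$ for $\beta=1$ and to $1/(8\beta+4)$ for $d=2$. Without a gap, and for $L_b>0$, the boundary is $\kappa Ln^{-\beta}$, and we identify $\kappa$ by an extremal problem when $r=d-1$. Below the boundary no test is better than guessing. Above it, the minimax risk at signal strength $v$ is of order $1\wedge L_b^4n^{-2-4\beta_b}v^{-2}$, up to a term smaller than every power of $1/n$. For $d=2$ and a fixed gap, the re-centred eigenvalue statistic with block length $h\to0$ misses the boundary by an asymptotic factor of at least $\frac{32}{35}(nh)^{2\beta}$, however it is calibrated.

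**MSC2020 subject classifications:** 62G10, 62C20, 62M07.

**Keywords:** rank test, exact minimax constant, signal detection, adapted drift, high-frequency observations.

## 1 Introduction

We observe $X(i/n)$, $i=0,\dots,n$, where
$$dX(t)=b(t)\,dt+\sigma(t)\,dW(t),\qquad X(0)=0\in\mathbb R^d. \tag{1.1}$$
We ask how large the $(r+1)$th eigenvalue of $\Sigma=\sigma\sigma^\top$ must be before the hypothesis of $r$ factors can be refuted.

**Motivation and comparison to the literature.** Inference on the number of Brownian factors goes back to Jacod, Lejay and Talay (2008) and Jacod and Podolskij (2013). Reiß and Winkelmann (2023) treat it as a signal detection problem. For $b=0$ they obtain the optimal rates $Ln^{-\beta}$ without a spectral gap and $L^2n^{-2\beta}/\underline\lambda_r$ with one, up to constant factors. Noisy observations are studied in Reiß and Winkelmann (2026).

Steck (2026) admits an adapted drift and removes it by re-centring the increments in blocks. Even for a constant drift, the rates proved there are only $n^{-\beta/(\beta+2)}$ without a gap and $n^{-\beta/(\beta+1)}$ with a fixed gap. The critical values are conservative, and no lower bound is given.

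Brutsche and Riepl (2026) obtain an exact constant for a different problem, testing constancy of a scalar volatility. We know of no exact constant for the rank problem, with or without drift.

**Model.** We work in Steck's model: $\sigma$ is deterministic, and $b$ is adapted with a fourth-moment bound on its increments. The size of $b$ and the leading eigenvalues of $\Sigma$ are not bounded.

**Testing problem and statistical insight.** A moving eigenspace creates a spurious eigenvalue in two ways. Movement *within* a sampling interval can reproduce the law of an extra factor exactly. Movement *between* intervals creates an error proportional to the leading components of the increment. This second error disappears on the increments whose leading components happen to be nearly zero. Block eigenvalues count both errors, whereas an optimal test pays only for the first.

**Main contributions.** Theorems 2.2 and 2.3 locate the boundary and give the order of the minimax risk above it. For example, let $d=2$, $\beta=\beta_b=1/2$, and fix $\underline\lambda_1,L_b>0$. Then the boundary is
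$$v_n^*=\frac{L^2}{8\underline\lambda_1n}.$$
For large $n$, the minimax risk equals $1$ at $0.99\,v_n^*$ and is of exact order $n^{-2}$ at $1.01\,v_n^*$. In this example Steck's rate is $n^{-1/3}$ for a constant drift. Proposition 3.2 shows that recalibrating the re-centred statistic cannot remove its loss.

Our results have two limitations. Without a gap and for $r<d-1$, we prove that a sharp constant exists but do not evaluate it. Also, our tests need $\beta$, $L$ and $\underline\lambda_r$ as inputs, and their block lengths are chosen for the proofs rather than for practical use.

**Organisation of the paper.** Section 2 contains the hypotheses, the theorems, the lower bounds and the construction of the tests. Section 3 evaluates the constants and treats the re-centred statistic. The longer proofs are in Appendices A and B.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Eigenvalues are ordered decreasingly. A matrix function $H$ is *$L$-Hölder* if $\|H(t)-H(s)\|\le L|t-s|^\beta$. A *path* is a continuous function with values in the positive semi-definite $d\times d$ matrices. A function on $[0,1]$ is *extended by reflection* by composing it with $t\mapsto\operatorname{dist}(t,2\mathbb Z)$. This preserves its Hölder bound and its integral over each $[i-1,i]$.

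## 2 The testing problem

### 2.1 The hypotheses

Fix $1\le r<d$, $\beta,\beta_b\in(0,1]$ and $L>0$. The numbers $L_b\ge0$, $\underline\lambda_r>0$ and $\hbar_n\in(0,1]$ may depend on $n$. We assume $n\hbar_n\to\infty$ throughout.

**Definition 2.1.** Each hypothesis consists of pairs $(\Sigma,b)$, on any filtered probability space carrying $W$. Here $\Sigma$ is a path on $[0,1]$, and $b$ is adapted with $\mathbb E\int_0^1|b|<\infty$ and
$$\mathbb E\big[|b(t)-b(s)|^4\big]^{1/4}\le L_b|t-s|^{\beta_b}. \tag{2.1}$$

- Under $\mathcal H_0$, $\Sigma$ is $L$-Hölder and $\operatorname{rank}\Sigma(t)\le r$ for all $t$.
- Under $\mathcal H_0^{\rm gap}$, in addition $\lambda_r(\Sigma(t))\ge\underline\lambda_r$ for all $t$.
- Under $\mathcal H_1(v)$, there is an interval $I$ with $|I|\ge\hbar_n$ and $|I|\min_{t\in I}\lambda_{r+1}(\Sigma(t))\ge v$.

We consider two settings, each with a natural unit $u_n$.

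- **(G)** The null is $\mathcal H_0^{\rm gap}$, $x_n:=\underline\lambda_rn^\beta/L\to\infty$, and $u_n:=L^2n^{-2\beta}/\underline\lambda_r$.
- **(N)** The null is $\mathcal H_0$, and $u_n:=Ln^{-\beta}$.

The minimax risk and the drift level are
$$\mathcal R_n(v):=\inf_\varphi\Big(\sup_{\rm null}\mathbb E\varphi+\sup_{\mathcal H_1(v)}\mathbb E[1-\varphi]\Big),\qquad \delta_n:=L_b^2n^{-1-2\beta_b},$$
where $\varphi$ ranges over the $[0,1]$-valued tests.

### 2.2 The detection boundary

Define
$$c_{r,d}(\beta):=\sup\Big\{\int_0^1\|H\|_{\rm HS}^2\ :\ H:[0,1]\to\mathbb R^{(d-r)\times r}\text{ is 1-Hölder},\ \int_0^1H=0\Big\},$$
$$\kappa^0_{r,d}(\beta):=\sup\Big\{\lambda_{r+1}\Big(\int_0^1\Gamma\Big)\ :\ \Gamma\text{ is a 1-Hölder path of rank at most }r\Big\}.$$
Both constants are positive and finite by Proposition 3.1.

**Theorem 2.2 (Spectral gap).** *In setting (G), let $v_n^*=c_{r,d}(\beta)u_n$. For all $\varepsilon\in(0,1)$ and $p>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$,*
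$$\mathcal R_n(v)=1\qquad\text{if }0<v\le(1-\varepsilon)v_n^*, \tag{2.2}$$
$$1\wedge\frac{\delta_n^2}{768v^2}\le\mathcal R_n(v)\le C\Big(\frac{\delta_n^2}{v^2}+n^{-p}\Big)\qquad\text{if }v\ge(1+\varepsilon)v_n^*. \tag{2.3}$$

**Theorem 2.3 (No spectral gap).** *There is a finite constant $\kappa_{r,d}(\beta)\ge\kappa^0_{r,d}(\beta)$ with the following property. In setting (N) with $L_b>0$, statements (2.2) and (2.3) hold with $v_n^*=\kappa_{r,d}(\beta)u_n$. If $r=d-1$, then $\kappa_{r,d}(\beta)=\kappa^0_{r,d}(\beta)$, and $L_b=0$ is also allowed.*

Taking $p$ large gives the following consequence.

**Corollary 2.4.** *Fix $L_b>0$ and $K>1$. Then*
$$\mathcal R_n(Kv_n^*)\asymp\begin{cases}n^{-(2+4\beta_b-2\beta)}&\text{in (N)},\\ 1\wedge n^{-(2+4\beta_b-4\beta)}&\text{in (G) with fixed }\underline\lambda_r.\end{cases}$$

So the risk falls from one to zero at $v_n^*$ in (N). With a fixed gap it does so if and only if $\beta<\beta_b+1/2$. This includes the range $\beta_b\ge\beta$ considered by Steck. In that range the drift leaves the boundary unchanged but determines the error probability above it.

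**Remark 2.5.** Steck's alternative also requires a fixed bound on $\operatorname{tr}\int_0^1\Sigma$. Our upper bounds do not need it. The examples in Subsection 2.3 satisfy it for small $v$ and large $n$, provided in (G) that it exceeds $\limsup r\underline\lambda_r$. Only the lower bound of Theorem 2.3 for $r<d-1$ uses its absence.

### 2.3 Lower bounds

The first construction optimises the oscillating eigenvector of Reiß and Winkelmann (2023). When $d>r+1$, we also let the weak factor of the *alternative* rotate.

**Proposition 2.6.** *Statement (2.2) holds in (G) with $v_n^*=c_{r,d}(\beta)u_n$, and in (N) with $v_n^*=\kappa^0_{r,d}(\beta)u_n$.*

*Proof.* We take $b=0$ and give two paths with equal integrals over every sampling interval. The observations then have the same law under both.

In (N), let $\Gamma$ be nearly extremal for $\kappa^0_{r,d}(\beta)$ and extend it by reflection. Take $\Sigma_0(t)=u_n\Gamma(nt)$ and $\Sigma_1\equiv u_n\int_0^1\Gamma$.

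In (G), let $H$ be nearly extremal for $c_{r,d}(\beta)$ and extend it by reflection. Note that $\|H\|\le1$. With $\tau=1/(x_n+2)$, put
$$\Sigma_0(t)=\underline\lambda_r\begin{pmatrix}I_r\\ \tau H(nt)\end{pmatrix}\begin{pmatrix}I_r\\ \tau H(nt)\end{pmatrix}^{\!\top}. \tag{2.4}$$
This path has rank $r$ and gap at least $\underline\lambda_r$. Its Hölder constant is at most $\underline\lambda_r(\tau+2\tau^2)n^\beta\le L$. Its mean over each sampling interval is $\operatorname{diag}(\underline\lambda_rI_r,V)$, where $V=\underline\lambda_r\tau^2\int_0^1HH^\top$. Moreover,
$$\operatorname{tr}V=u_n(1+2/x_n)^{-2}\int_0^1\|H\|^2_{\rm HS}.$$
For large $n$ we therefore have $v<\operatorname{tr}V\le\underline\lambda_r$.

Choose a continuous unit vector $e(t)$, $t\in[0,1]$, in the range of $V$. Let it rest at each eigenvector for a time nearly proportional to the eigenvalue. Then $Q=\int_0^1ee^\top$ is as close to $V/\operatorname{tr}V$ as we wish, so we may arrange $vQ\preccurlyeq V$. Extend $e$ by reflection and set
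$$\Sigma_1(t)=\operatorname{diag}\big(\underline\lambda_rI_r,\ V-vQ+v\,e(nt)e(nt)^\top\big).$$
This path has the same means as $\Sigma_0$, and $\lambda_{r+1}(\Sigma_1(t))\ge v$ for all $t$. ∎

**Proposition 2.7.** *In both settings, $\mathcal R_n(v)\ge\varpi:=1\wedge\delta_n^2/(768v^2)$ for all $n$ and $v>0$.*

*Proof.* Let $\Sigma_0=\operatorname{diag}(\lambda I_r,0)$, with $\lambda=\underline\lambda_r\vee v$ in (G) and $\lambda=v$ in (N). Let $e$ be the last coordinate vector. The alternative is $\Sigma_0+vee^\top$ with zero drift.

Put $\psi(s)=4\min(s,1-s)$. Under the null take $\Sigma_0$ and
$$b(t)=J\sqrt{nv}\,g_i\,\psi(nt-i+1)\,e,\qquad t\in[(i-1)/n,i/n].$$
Here $J\sim\text{Bernoulli}(\varpi)$ and the $g_i\sim\mathcal N(0,1)$ are independent and $\mathcal F_0$-measurable. The left side of (2.1) is at most $4(3\varpi)^{1/4}\sqrt{nv}\,(1\wedge n|t-s|)$, so (2.1) holds.

Given $J=1$, the observations have exactly the alternative law $\mathbb P_1$. Hence every test has risk at least $\varpi\mathbb E_1\varphi+\mathbb E_1[1-\varphi]\ge\varpi$. ∎

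### 2.4 Power of the tests

For a unit $u\ge u_n$, put $\Gamma(t)=\Sigma(t/n)/u$. Then
$$Y_i:=\sqrt{n/u}\,\Big(X\big(\tfrac in\big)-X\big(\tfrac{i-1}n\big)\Big)=G_i+\mu_i,\qquad G_i\sim\mathcal N(0,S_i),\quad S_i=\int_{i-1}^i\Gamma.$$
The $G_i$ are independent. The drift terms $\mu_i$ may depend on them. By (2.1) and Jensen's inequality,
$$\mathbb E|\mu_{i+1}-\mu_i|^4\le\delta_n^2/u^2. \tag{2.5}$$

We use three classes of paths on $[0,m]$.

- $\mathcal N_m^0$ contains the 1-Hölder paths of rank at most $r$.
- $\mathcal N_m(x)$ contains the $x$-Hölder paths of rank $r$ with $\lambda_r\ge x^2$.
- $\mathcal A_m(\theta)$ contains all paths with $\lambda_{r+1}\ge\theta$.

For $u=u_n$, every piece of length $m$ of a null path lies in $\mathcal N_m^0$ in setting (N), and in $\mathcal N_m(x_n)$ in setting (G).

**Definition 2.8.** A *separator* for a class $\mathcal N$ at level $\theta>0$ is a bounded Lipschitz function $F:(\mathbb R^d)^m\to\mathbb R$ that is unchanged when one vector is added to all its arguments and satisfies
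$$\inf_{\Gamma\in\mathcal N}\mathbb EF(G_1,\dots,G_m)>\sup_{\Gamma\in\mathcal A_m(\theta)}\mathbb EF(G_1,\dots,G_m).$$

The next three propositions are proved in Appendix A.

**Proposition 2.9 (From separators to tests).** *In both settings there is a constant $K_0$ such that the upper bound in (2.3) holds for all $v\ge K_0u_n$. It holds for all $v\ge\theta u_n$ if, for some $m$, there is a separator at level $\theta$ for $\mathcal N_m^0$ in (N), or for some $\bigcup_{x\ge x_0}\mathcal N_m(x)$ in (G). The tests do not depend on $\beta_b$ or $L_b$.*

**Proposition 2.10 (Existence of separators).**

*(a) If $\theta>c_{r,d}(\beta)$, there are $m$, $x_0$ and a separator at level $\theta$ for $\bigcup_{x\ge x_0}\mathcal N_m(x)$.*

*(b) If $r=d-1$ and $\theta>\kappa^0_{r,d}(\beta)$, there is a separator at level $\theta$ for $\mathcal N^0_{3d+1}$.*

**Proposition 2.11 (From tests to separators).** *In (N) with $L_b>0$, suppose that $\mathcal R_n(\theta u_n)<1$ for some $n$. Then there is a separator at level $\theta$ for $\mathcal N_n^0$.*

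*Proof of Theorem 2.2.* Combine Propositions 2.6, 2.7, 2.9 and 2.10(a). ∎

*Proof of Theorem 2.3.* Let $\kappa_{r,d}(\beta)$ be the infimum of the levels at which some $\mathcal N_m^0$ has a separator. A separator at one level is a separator at every higher level. So Propositions 2.7 and 2.9 give (2.3), and Proposition 2.11 gives (2.2).

To see that the infimum is finite, take $L_b=1$. Then $\delta_n/u_n\to0$, so $\mathcal R_n(K_0u_n)<1$ for large $n$, and Proposition 2.11 supplies a separator.

The equal laws in the proof of Proposition 2.6 rule out separators below $\kappa^0_{r,d}(\beta)$. For $r=d-1$, Proposition 2.10(b) gives equality of the two constants. In that case Proposition 2.6 proves (2.2) also for $L_b=0$. ∎

## 3 The constants and the re-centred statistic

Both results of this section are proved in Appendix B.

**Proposition 3.1.** *With $r_*=r\wedge(d-r)$,*
$$\frac{r_*}{4(2\beta+1)}\le c_{r,d}(\beta)\le\frac{r_*}{(2\beta+1)(2\beta+2)},\qquad \frac{(r/(r+1))^{1+\beta}}{2^\beta(1+\beta)}\le\kappa^0_{r,d}(\beta)\le\frac1{2^\beta(1+\beta)}.$$
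*In particular, $c_{r,d}(1)=r_*/12$. Moreover, $c_{1,2}(\beta)=1/(8\beta+4)$.*

The last identity is a case of a classical inequality of Korneichuk (see Korneichuk, 1991). We include a short proof by his level-set method.

Steck's statistic is $T_{n,h}=\sum_kh\lambda_{r+1}(\hat\Sigma^{kh})$, with $nh$ and $h^{-1}$ integers. Here $h\hat\Sigma^{kh}$ is the sum of the outer products of the $nh$ increments in $[kh,(k+1)h]$, after their mean has been subtracted. For $r=1$ it vanishes unless $nh\ge3$.

**Proposition 3.2.** *Let $d=2$ and $r=1$, and fix $\underline\lambda_1>0$ and $\alpha,\varepsilon\in(0,1)$. Let $h\to0$ with $m=nh\ge3$. Suppose that a test rejects when $T_{n,h}$ exceeds a deterministic critical value and has level $\alpha$ on $\mathcal H_0^{\rm gap}$. Then its power tends to zero against $b=0$, $\Sigma\equiv\operatorname{diag}(\underline\lambda_1,v)$, whenever*
$$v\le(1-\varepsilon)\gamma_m\,m^{2\beta}v_n^*,\qquad\text{where }\gamma_m:=1-\frac{m-3}{m^2-1}\in\Big[\frac{32}{35},1\Big].$$

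For $\beta=1$ the loss factor is at least $9$ for every block length. For $m=20$ and $\beta=1/2$, the values used in Steck's simulations, it exceeds $19$.

## Appendix A. Proofs of Subsection 2.4

We use two elementary facts. First, rescaled null paths satisfy
$$\|\Gamma(t)^{1/2}-\Gamma(s)^{1/2}\|\le\sqrt d\,(1\vee|t-s|). \tag{A.1}$$
It suffices to check this for $u=u_n$. In (N) it follows from $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semi-definite $A,B$ (Bhatia, 1997, Theorem X.1.1). In (G) the spectra lie in $\{0\}\cup[x_n^2,\infty)$, where the square root is $x_n^{-1}$-Lipschitz. Expanding in the two eigenbases gives $\|A^{1/2}-B^{1/2}\|_{\rm HS}\le\|A-B\|_{\rm HS}/x_n$, and (A.1) follows.

Second, if $\lambda_{r+1}(\Gamma)\ge\theta$ on $[i-1,i]$, then every orthogonal projection $P$ of rank at least $d-r$ satisfies
$$\operatorname{tr}(PS_i)=\int_{i-1}^i\operatorname{tr}(P\Gamma)\ge\theta. \tag{A.2}$$

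### A.1 Proof of Proposition 2.9

For $\chi\in(0,1]$, let $\mathcal E_\chi=\{\sum_{i<n}|\mu_{i+1}-\mu_i|^4\le\chi^4n\}$. By (2.5),
$$\mathbb P(\mathcal E_\chi^c)\le\chi^{-4}\delta_n^2/u^2. \tag{A.3}$$

*Step 1: short or strong signals.* Split the $Y_i$ into consecutive groups of $2r+2$, discarding any remainder. In group $j$, form the $d\times(r+1)$ matrix whose columns are the differences of disjoint consecutive pairs. Let $s_j$ be its smallest singular value, and let $s_j^G$ be the same quantity formed from the $G_i$. On $\mathcal E_1$ we have $\|s-s^G\|_{\ell^4}\le d\,n^{1/4}$. The test $\varphi^{(1)}$ rejects if $\|s\|_{\ell^4}>C_0n^{1/4}$. The constants $C_0,C_1,\dots$ in this step depend only on $d$.

Under the null, let $P$ project onto the kernel of $\Gamma$ at the start of the group, and let $D$ be the matrix formed from the $G_i$. Since $(I-P)D$ has rank at most $r$, we have $s_j^G\le\|PD\|$. By (A.1), the Gaussian columns of $PD$ have uniformly bounded covariances. So the $s_j^G$ are independent with uniformly bounded moments of every order. For $C_0$ large, the Marcinkiewicz–Zygmund and Markov inequalities give
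$$\mathbb P\big(\|s^G\|_{\ell^4}>(C_0-d)n^{1/4}\big)=O(n^{-p})\quad\text{for every }p.$$

Now fix $K>0$ and take an alternative in $\mathcal H_1(Ku)$ with interval $I$ of length $\ell$. For large $n$, the interval $nI$ contains $N\ge n\ell/(4d)$ groups, and $\lambda_{r+1}(\Gamma)\ge K/\ell$ on it.

The smallest singular value is at least $(r+1)^{-1/2}$ times the least distance from a column to the span of the other $r$. Condition on those $r$ columns. By (A.2), the remaining column has variance at least $K/(\ell d)$ in some direction orthogonal to them. Hence, for the groups in $nI$,
$$\mathbb P(s_j^G\le y)\le C_1y\sqrt{\ell/K}.$$

If $\varphi^{(1)}$ accepts on $\mathcal E_1$, then $\sum_j(s_j^G)^4\le(C_0+d)^4n$. At least half of the $N$ groups then have $s_j^G\le C_2\ell^{-1/4}$. By independence, this has probability at most $(C_3\ell/K^2)^{N/8}$, where we may take $C_3\ge2$.

Put $\ell_0=C_3^{-2}$. For $\ell\le\ell_0K^2$ the last bound is at most $(\ell/K^2)^{N/16}$. This is $O(n^{-p})$ uniformly in $\ell\ge\hbar_n$. Indeed, for $\ell\le n^{-1/2}$ we use $N\ge n\hbar_n/(4d)\to\infty$. For larger $\ell$ we use $N\ge\sqrt n/(4d)$ and $\ell/K^2\le1/4$.

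Together with (A.3), this shows that both errors of $\varphi^{(1)}$ are $O(\delta_n^2/u^2+n^{-p})$ on alternatives with $\ell\le\ell_0K^2$. Taking $K=K_0:=\ell_0^{-1/2}$ and $u=v/K_0$ proves the first assertion.

*Step 2: long signals near the boundary.* It remains to treat $\theta u_n\le v<K_0u_n$. Since $\mathcal R_n$ is non-increasing, it suffices to consider $v=\theta u_n$. Take $u=u_n$. Step 1 covers $\ell\le\ell_1:=1\wedge\ell_0\theta^2$.

Let $F$ be the separator, and let $\Delta>0$ be the difference between the two sides in Definition 2.8. Evaluate $F$ on consecutive blocks of $m$ of the $Y_i$. Put $M=\lfloor n\ell_1/(2m)\rfloor$. The test $\varphi^{(2)}$ rejects if the mean of some $M$ consecutive values falls below the midpoint of those two sides.

Translation invariance and the Lipschitz property bound the effect of the drift on one block by a constant times $\sum|\mu_{i+1}-\mu_i|$, summed over that block. On $\mathcal E_\chi$, replacing $Y$ by $G$ therefore changes every mean by $O(\chi n/M)=O(\chi)$. Fix $\chi$ so that this is at most $\Delta/4$.

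The values formed from $G$ are independent and bounded. Under the null, Hoeffding's inequality and a union bound show that rejection on $\mathcal E_\chi$ has exponentially small probability. If $\ell>\ell_1$, then $nI$ contains $M$ consecutive blocks with paths in $\mathcal A_m(\theta)$. Acceptance on $\mathcal E_\chi$ then has exponentially small probability. The test $\varphi^{(1)}\vee\varphi^{(2)}$ and (A.3) complete the proof. ∎

### A.2 Proof of Proposition 2.10(a)

In both parts of the proposition we work with $Z_i=G_i+\xi_i$, where the $\xi_i\sim\mathcal N(0,I_d)$ are independent of each other and of $G$. Jacod and Podolskij (2013) also add noise to test rank. Here its purpose is smoothing: if $f$ is bounded, measurable and translation invariant, then $F(y)=\mathbb Ef(y+\xi)$ is also Lipschitz. It therefore suffices to separate the values of $\mathbb Ef(Z)$.

*Step 1: the statistic.* Write $c=c_{r,d}(\beta)$ and $q=d-r$. Choose integers $k\ge2$ and $N$, and then $R>0$, such that
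$$\gamma:=\frac{k}{k-1}(c+q)+\frac{rk^2}N\ <\ \gamma':=\theta+q-\frac{3(\theta+q)^2}R.$$
Let $m=k+2r+N$. Let $D$ be the $d\times r$ matrix of differences of disjoint pairs among $Z_{k+1},\dots,Z_{k+2r}$, and let $D^+$ be its pseudo-inverse. Let $\bar Z$ be the mean of the last $N$ variables. Put $w_1=1$ and $w_j=-1/(k-1)$ for $2\le j\le k$. For a number $\rho>0$ to be chosen, define
$$T=\Big|(I-DD^+)\sum_{j\le k}w_jZ_j\Big|,\qquad f(Z)=\mathbf 1\Big\{\max_{j\le k}|D^+(Z_j-\bar Z)|\le\rho\Big\}\,\big(\gamma'-T^2\wedge R\big).$$
This function is invariant under common translations and common orthogonal maps.

*Step 2: the alternative.* Condition on $Z_2,\dots,Z_m$ and on $D^+Z_1$. This fixes the indicator. Conditionally, $Z_1$ is Gaussian with covariance $V=S_1+I-V'$, where $V'$ has rank at most $r$. The range of $V$ lies in $\ker D^+$, where $I-DD^+$ acts as the identity. Let $P$ be a rank-$q$ orthogonal projection with $PV'=0$. By (A.2),
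$$\operatorname{tr}V\ge\operatorname{tr}(PV)=\operatorname{tr}(P(S_1+I))\ge\theta+q.$$

Anderson's (1955) inequality says that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. So removing the conditional mean can only decrease the conditional expectation of $T^2\wedge R$. The same is true of scaling $V$ down to trace $\theta+q$. The resulting centred Gaussian vector $U$ satisfies
$$\mathbb E[|U|^2\wedge R]\ge\mathbb E|U|^2-\mathbb E|U|^4/R\ge\gamma'.$$
Hence $\mathbb Ef(Z)\le0$ on $\mathcal A_m(\theta)$, for every $\rho$.

*Step 3: the limit of the null.* Take any sequence $x\to\infty$ and paths $\Gamma\in\mathcal N_m(x)$. Rotate so that $\Gamma(0)=\operatorname{diag}(A_0,0)$ with $A_0\succcurlyeq x^2I_r$. For $x>m$, the rank condition gives
$$\Gamma(t)=\begin{pmatrix}A&B^\top\\B&BA^{-1}B^\top\end{pmatrix}(t).$$
We have $\|A^{1/2}-A_0^{1/2}\|\le\sqrt{xm}$ and $\|A_0^{-1/2}\|\le1/x$. So both $A_0^{-1/2}A^{1/2}$ and $A_0^{1/2}A^{-1/2}$ equal $I_r+O(x^{-1/2})$, uniformly on $[0,m]$. The function $H^x=BA_0^{-1/2}$ is 1-Hölder and vanishes at $0$.

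With an $r$-dimensional Brownian motion $W$, we may realise $Z_i=(A_0^{1/2}a_i^x,z_i^x)$, where
$$a_i^x=\int_{i-1}^iA_0^{-1/2}A^{1/2}\,dW+A_0^{-1/2}\xi_i^{(1)},\qquad z_i^x=\int_{i-1}^iH^xA_0^{1/2}A^{-1/2}\,dW+\xi_i^{(2)}.$$
Along a subsequence, $H^x$ converges uniformly to a 1-Hölder $H$ with $H(0)=0$. Along a further subsequence, almost surely,
$$a_i^x\to a_i:=\int_{i-1}^idW,\qquad z_i^x\to z_i:=H_ia_i+\zeta_i,$$
where $H_i=\int_{i-1}^iH$ and $\zeta_i=\int_{i-1}^i(H-H_i)\,dW+\xi_i^{(2)}$. The $\zeta_i$ are independent of each other and of all the $a_j$. By the definition of $c$,
$$\mathbb E|\zeta_i|^2\le c+q. \tag{A.4}$$

Let $D_a^x,D_z^x$ be the difference matrices formed from $a^x,z^x$. Let $D_a,D_z$ be their limits; $D_a$ is almost surely invertible. For a fixed linear combination $y=(A_0^{1/2}a^x,z^x)$ of the $Z_i$, the vector $\nu=D^+y$ minimises
$$|A_0^{1/2}(a^x-D_a^x\nu)|^2+|z^x-D_z^x\nu|^2.$$
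Comparison with $\nu_0=(D_a^x)^{-1}a^x$ gives $|a^x-D_a^x\nu|\le|z^x-D_z^x\nu_0|/x\to0$. It also gives
$$|z^x-D_z^x\nu|\le|(I-DD^+)y|\le|z^x-D_z^x\nu_0|.$$
Thus $D^+y\to D_a^{-1}a$ and $|(I-DD^+)y|\to|z-D_zD_a^{-1}a|$.

Let $\bar a$ be the mean of the last $N$ of the $a_i$. The boundary of the limiting selection event has probability zero. By bounded convergence, $\mathbb Ef(Z)\to\mathbb Ef_H$ along the subsequence, where
$$f_H=\mathbf 1\Big\{\max_{j\le k}|D_a^{-1}(a_j-\bar a)|\le\rho\Big\}(\gamma'-T_H^2\wedge R),\qquad T_H=\Big|\sum_{j\le k}w_j(z_j-D_zD_a^{-1}a_j)\Big|.$$
It remains to find $\rho$ with $\inf_H\mathbb Ef_H>0$. Since the sequence was arbitrary, this yields the required $x_0$.

*Step 4: the choice of $\rho$.* Integrate out $a_1,\dots,a_k$ with the substitution $a_j=\bar a+\rho D_ay_j$, where $y_j$ ranges over the unit ball $\mathbb B\subset\mathbb R^r$. Put $\tilde H=\sum_jw_jH_j$, so that $\|\tilde H\|\le k$. Since $\sum_jw_j=0$,
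$$T_H=\Big|\sum_jw_j\zeta_j+\tilde H\bar a+\rho\sum_jw_j(H_jD_a-D_z)y_j\Big|.$$
With $\phi$ the standard normal density on $\mathbb R^r$,
$$\rho^{-rk}\,\mathbb Ef_H\ge\mathbb E\int_{\mathbb B^k}|\det D_a|^k\prod_{j\le k}\phi(\bar a+\rho D_ay_j)\,(\gamma'-T_H^2)\,dy.$$

The density $\phi$ is bounded and Lipschitz. Since $\|H\|\le m$, all the Gaussian variables here have moments bounded uniformly in $H$. So the right side is within $O(\rho)$, uniformly in $H$, of
$$\operatorname{vol}(\mathbb B)^k\ \mathbb E|\det D_a|^k\ \mathbb E\Big[\phi(\bar a)^k\Big(\gamma'-\Big|\sum_jw_j\zeta_j+\tilde H\bar a\Big|^2\Big)\Big].$$
Weighting by $\phi(\bar a)^k$ changes the law of $\bar a$ to $\mathcal N(0,I_r/(N+k))$. By (A.4) and $\sum_jw_j^2=k/(k-1)$, the squared norm has weighted mean at most $\gamma$. The last display is therefore at least a positive constant times $\gamma'-\gamma$, with the constant independent of $H$. Any sufficiently small $\rho$ will do. ∎

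### A.3 Proof of Proposition 2.10(b)

We detect a Gaussian component through the decay of a characteristic function, as is done in deconvolution with unknown noise level (Butucea and Matias, 2005). Here the frequency must also cancel the drift and find the small eigendirections.

Let $m=3d+1$, $\kappa^0=\kappa^0_{d-1,d}(\beta)$ and $C_i=S_i+I$. Define
$$\mathcal V=\Big\{\eta\in(\mathbb R^d)^{d+1}:\sum_j\eta_j=0\Big\},\qquad Q(\eta)=\sum_{j\le d+1}\eta_j^\top C_j\eta_j.$$
Let $D$ be the $d\times d$ matrix of differences of disjoint pairs among the last $2d$ of the $Z_i$. Let $g$ be an independent standard Gaussian vector in $\mathcal V$, and put $\eta_j=D^{-\top}g_j$. Set
$$f(Z)=\mathbb E_g\cos\Big(\frac R{|\eta|}\sum_{j\le d+1}\langle\eta_j,Z_j\rangle\Big),$$
with $f=0$ if $D$ is singular. Since $\eta\in\mathcal V$, the function $f$ is translation invariant. Moreover,
$$\mathbb Ef(Z)=\mathbb E\exp\big(-R^2Q(\eta)/(2|\eta|^2)\big).$$
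On $\mathcal A_m(\theta)$ we have $C_j\succcurlyeq(\theta+1)I$, so $\mathbb Ef(Z)\le e^{-(\theta+1)R^2/2}$.

Now let $\Gamma\in\mathcal N_m^0$. There are unit vectors $e_j$ with $e_j^\top C_je_j\le\kappa^0+1$. The vectors $e_1,\dots,e_{d+1}$ are linearly dependent, say $\sum_jt_je_j=0$ with $\sum_jt_j^2=1$. Then $\eta^*=(t_je_j)_j$ is a unit vector in $\mathcal V$ with $Q(\eta^*)\le\kappa^0+1$.

Since $\|S_i-S_j\|\le m$ and $C_j\succcurlyeq I$, we have $C_i\preccurlyeq(m+1)C_j$ for all $i,j$. So $\tilde D=C_1^{-1/2}D$ has independent Gaussian columns with covariances between $2I/(m+1)$ and $2(m+1)I$. With probability at least $1/2$, both $\|\tilde D\|$ and $\|\tilde D^{-1}\|$ are bounded by a constant depending only on $d$.

On that event, $\tilde\eta=(C_1^{1/2}\eta_j)_j=(\tilde D^{-\top}g_j)_j$ has a conditional density on $\mathcal V$ that is uniformly bounded below on bounded sets. The point $\tilde\eta^*=(C_1^{1/2}\eta_j^*)_j$ satisfies $|\tilde\eta^*|^2\le(m+1)(\kappa^0+1)$. Hence, for every $\epsilon>0$,
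$$\mathbb P(|\tilde\eta-\tilde\eta^*|\le\epsilon)\ge p_\epsilon>0,$$
uniformly in $\Gamma$.

When $|\tilde\eta-\tilde\eta^*|\le\epsilon$, we have $|\eta-\eta^*|\le\epsilon$ and $Q(\eta-\eta^*)\le(m+1)\epsilon^2$. Fix $\theta'\in(\kappa^0,\theta)$, and take $\epsilon$ so small that these bounds imply $Q(\eta)\le(\theta'+1)|\eta|^2$. Then $\mathbb Ef(Z)\ge p_\epsilon e^{-(\theta'+1)R^2/2}$. For large $R$ this exceeds the bound under the alternative. ∎

### A.4 Proof of Proposition 2.11

Take $u=u_n$, and let $\varphi(Y)$ be a test with risk below one. With $\psi$ as in Proposition 2.7, use under both hypotheses the drift
$$b(t)=\sqrt{nu_n}\,\big(\mu+\tau\xi_i\psi(nt-i+1)\big),\qquad t\in[(i-1)/n,i/n].$$
Here $\mu\sim\mathcal N(0,M^2I_d)$ and the $\xi_i\sim\mathcal N(0,I_d)$ are independent and $\mathcal F_0$-measurable. Since $L_b>0$, condition (2.1) holds for some $\tau>0$ independent of $M$. The observations become $Y_i=G_i+\mu+\tau\xi_i$.

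Put $F_M(y)=1-\mathbb E\varphi((y_i+\mu+\tau\xi_i)_i)$. These functions take values in $[0,1]$ and have a common Lipschitz constant. They satisfy the inequality in Definition 2.8 for $\mathcal N_n^0$, with a margin independent of $M$.

Along a sequence $M\to\infty$ they converge pointwise to a Lipschitz function $F$. Bounded convergence preserves the margin. Finally, $F$ is translation invariant, because the total variation distance between $\mathcal N(0,M^2I_d)$ and any fixed translate tends to zero. This is the usual Hunt–Stein averaging argument. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.1

For admissible $H$, the difference $H(t)-H(s)$ has rank at most $r_*$. Therefore
$$\int_0^1\|H\|_{\rm HS}^2=\frac12\iint\|H(t)-H(s)\|_{\rm HS}^2\le\frac{r_*}2\iint|t-s|^{2\beta}=\frac{r_*}{(2\beta+1)(2\beta+2)}.$$
For the lower bound, multiply a partial isometry of rank $r_*$ by
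$$f_*(t)=2^{\beta-1}\operatorname{sgn}(t-\tfrac12)\,|t-\tfrac12|^\beta.$$
This function is 1-Hölder, has mean zero, and satisfies $\int_0^1f_*^2=1/(8\beta+4)$.

Next let $f\ne0$ be any scalar admissible function. If its increasing rearrangement rises by $y$ over a length $\ell$, then $f$ crosses the same range within a length at most $\ell$. So $y\le\ell^\beta$, and we may assume that $f$ is non-decreasing.

Put $\Phi(t)=-\int_0^tf$. For $0<y<\max\Phi$, the set $\{\Phi>y\}$ is an interval $(t_-,t_+)$ of length $\ell(y)$. With $f_\pm=|f(t_\pm)|$, we have
$$f_-+f_+\le\ell^\beta,\qquad-\ell'=\frac1{f_-}+\frac1{f_+}\ge\frac4{f_-+f_+}.$$
Consequently,
$$\int_0^1f^2=\int(f_-+f_+)\,dy\le\frac14\int\ell^{2\beta}(-\ell')\,dy\le\frac1{4(2\beta+1)}.$$

For $\kappa^0_{r,d}(\beta)$, Weyl's inequality gives
$$\lambda_{r+1}\Big(\int_0^1\Gamma\Big)\le\int_0^1\|\Gamma(t)-\Gamma(\tfrac12)\|\,dt\le\frac{2^{-\beta}}{1+\beta}.$$
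For the lower bound, split $[0,1]$ into equal closed intervals $J_1,\dots,J_{r+1}$. Take $\Gamma$ diagonal with entries $\operatorname{dist}(t,J_j)^\beta$, padded with zeros. This path is 1-Hölder and has rank at most $r$. Each of the $r+1$ entries has integral $(a^{1+\beta}+a'^{\,1+\beta})/(1+\beta)$ for some $a,a'\ge0$ with $a+a'=r/(r+1)$. Convexity gives the claim. ∎

### B.2 Proof of Proposition 3.2

Write $c=c_{1,2}(\beta)$. Under the null take $b=0$ and the path (2.4), with $H=f_*$ and with $h^{-1}$ in place of $n$. Then $\tau\to0$ and $c\underline\lambda_1\tau^2=(1+o(1))m^{2\beta}v_n^*$. The summands of $T_{n,h}$ are independent and identically distributed.

In one block, the increments multiplied by $\sqrt{n/\underline\lambda_1}$ are $(a_i,\tau z_i)$, with $z_i=f_ia_i+\zeta_i$. Here $a\sim\mathcal N(0,I_m)$, and the $\zeta_i$ are independent centred Gaussian variables, independent of $a$. The $f_i$ are the means of $f_*$ over $m$ equal subintervals, so
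$$\sum_if_i=0,\qquad\sum_i(f_i^2+\mathbb E\zeta_i^2)=mc.$$

Let $P$ project onto $\mathbf 1^\perp$, and let $\Pi$ project onto $\{\mathbf 1,a\}^\perp$. The Gram matrix of $Pa$ and $\tau Pz$ has determinant $\tau^2|Pa|^2|\Pi z|^2$. Its top eigenvalue lies between $|Pa|^2$ and $|Pa|^2+\tau^2|z|^2$. Thus
$$\frac{|\Pi z|^2/m}{1+\tau^2|z|^2/|Pa|^2}\le\frac{\lambda_2(\hat\Sigma^{kh})}{\underline\lambda_1\tau^2}\le\frac{|\Pi z|^2}m.$$
Uniformly in $m\ge3$, the ratio $|z|^2/|Pa|^2$ is tight and $\mathbb E(|\Pi z|^2/m)^2\le3c^2$. Since $h\to0$, Chebyshev's inequality gives
$$T_{n,h}/(\underline\lambda_1\tau^2)=\mathbb E|\Pi z|^2/m+o_{\mathbb P}(1).$$

To compute the mean, put $\mathsf f=(f_i)_i$ and $M=P\operatorname{diag}(\mathsf f)P$. Then $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=(1-2/m)|\mathsf f|^2$. With $\bar a$ the mean of the $a_i$,
$$\Pi z=\Pi\zeta+\bar a\,\Pi\mathsf f+\Pi MPa.$$
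The three terms are orthogonal in $L^2$. The direction $w=Pa/|Pa|$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $|Pa|$. It satisfies
$$\mathbb E|Mw|^2=\frac{\operatorname{tr}M^2}{m-1},\qquad\mathbb E\langle w,Mw\rangle^2=\frac{2\operatorname{tr}M^2}{m^2-1}.$$
Also $\mathbb E\Pi=\frac{m-2}{m-1}P$. It follows that
$$\mathbb E|\Pi z|^2=\frac{m-2}m\Big(\sum_i\mathbb E\zeta_i^2+\Big(\frac1{m-1}+\frac{m-1}{m+1}\Big)|\mathsf f|^2\Big)\ge(m-2)\gamma_mc,$$
because the inner bracket equals $\gamma_m\le1$. A level $\alpha<1$ therefore forces the critical value to be at least
$$(1-o(1))\,\frac{m-2}m\,\gamma_m\,m^{2\beta}v_n^*.$$

Under the stated alternative, the same determinant bound gives
$$T_{n,h}\le\frac vn\,\chi^2_{(m-2)/h}=\frac{m-2}m\,v\,(1+o_{\mathbb P}(1)).$$
The power therefore tends to zero. ∎
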